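# Spontaneous Flux: Locality and Its Failure in Flow-Based Comparison of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Zero Flux discrepancy compares two discrete distributions and splits their difference into one contribution per coordinate. We ask whether these contributions locate the difference. Suppose that a distribution with finite-range dependence is reweighted at one coordinate. On a line, we prove that the contributions decay exponentially with the distance from that coordinate. In the plane they need not decay at all. For overlapping $r\times r$ patches of a noisy image, reweighting one pixel gives every patch the largest contribution that a change of this size allows, up to a relative error $e^{-\Omega(r^2)}$. For independent pixels, we locate the onset of this behavior at a percolation threshold, up to a relative error $O(2^{-r^2})$. Locality also fails for binary fields whose conditional probabilities are all arbitrarily close to $1/2$. The cause is spontaneous breaking of the endpoint symmetry on which the Zero Flux criterion is built.

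## 1 Introduction

When two high-dimensional distributions differ, one usually wants to know where. A useful answer should give little weight to coordinates that are far from the change, are independent of it, and have the same law under both distributions.

Flow-based comparison offers a candidate answer. Zero Flow methods (Wang et al., 2026a,b; Shlenskii et al., 2026) compare continuous distributions through the velocity field of an interpolation between independent samples. Wang et al. (2026c) introduced the discrete version, Zero Flux. Their discrepancy is a sum $D^\ast=\sum_iD_i^\ast$ over coordinates, and they use the terms $D_i^\ast$ to indicate where a difference is concentrated. Their Proposition 4.2 supports this use. It gives $D_i^\ast=0$ on an unchanged block that is independent of *all* remaining coordinates.

Sequences and images rarely split into independent blocks. Distant coordinates may be independent while a chain of dependent neighbors still joins them. We ask whether the flux can travel along such a chain.

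The answer depends on the geometry. The midpoint interleaves two samples using a hidden mask. Dependence between neighbors can reveal which of them came from the same sample, and in the plane these local clues can determine almost the whole mask up to one global flip. Evidence about that flip, wherever it is found, then produces flux everywhere.

**Contributions.** We show that finite-range dependence guarantees locality exactly when the lattice is one-dimensional.

- On a line, the contributions decay exponentially for every finitely dependent reference, with no Markov, positivity or stationarity assumption (Theorem 4.1).
- For large overlapping patches of any noisy image, the map $i\mapsto D_i^\ast$ is almost constant for *every* alternative image distribution. A one-pixel change makes $D^\ast$ proportional to the image size (Theorem 5.1).
- For independent pixels, a percolation threshold separates the local and nonlocal regimes. Above it, the discrepancy per coordinate also jumps under arbitrarily small global shifts (Theorem 5.2).
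- The failure persists for binary data with full support and arbitrarily strong noise (Theorem 5.3).

## 2 Background

Let $\mathcal V$ be a finite alphabet and $I$ a set of $d$ coordinates. Let $\mathbf X_0\sim P_0$ and $\mathbf X_1\sim P_1$ be independent elements of $\mathcal V^I$.

### 2.1 Zero Flux Discrepancy

Draw independent fair bits $M_j$ and define the midpoint by $Z^j=X^j_{M_j}$. For $v\ne Z^i$, Wang et al. (2026c) define

$$
F_i^\ast(\mathbf Z,v)=2\big[\mathbb P(X_1^i=v\mid\mathbf Z)-\mathbb P(X_0^i=v\mid\mathbf Z)\big],
$$

$$
D_i^\ast=\mathbb E\sum_{v\ne Z^i}F_i^\ast(\mathbf Z,v)^2,\qquad D^\ast=\sum_iD_i^\ast .
$$

They prove that $0\le D_i^\ast\le4$, and that $D^\ast=0$ if and only if $P_0=P_1$.

### 2.2 Local Changes

We take $I$ to be a lattice box or torus with the $\ell^\infty$ distance. A distribution is *$m$-dependent* if any two sets of coordinates at distance greater than $m$ are independent. A *change at $S\subseteq I$* is an alternative of the form

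$$
P_1(\mathbf x)=L(\mathbf x_S)\,P_0(\mathbf x).
$$

If $P_0$ is $m$-dependent, the coordinates at distance greater than $m$ from $S$ have the same joint law under $P_0$ and $P_1$. They are also independent of $\mathbf X_S$ under both.

We measure the size of a difference by

$$
\Delta=\mathbb E[w^2],\qquad
w=\frac{P_0(\mathbf X_0)P_1(\mathbf X_1)-P_0(\mathbf X_1)P_1(\mathbf X_0)}{P_0(\mathbf X_0)P_1(\mathbf X_1)+P_0(\mathbf X_1)P_1(\mathbf X_0)} .
$$

This is half the triangular discrimination between $P_0\otimes P_1$ and $P_1\otimes P_0$, and it is positive unless $P_0=P_1$. For a change at $S$,

$$
w=\frac{L(\mathbf X_{1,S})-L(\mathbf X_{0,S})}{L(\mathbf X_{1,S})+L(\mathbf X_{0,S})},
$$

so $\Delta$ depends only on the two marginals on $S$.

We call the decomposition *local* for a family of references if every change at a single coordinate $o$ satisfies $D_i^\ast\le\Delta\, f(\operatorname{dist}(i,o))$, for one function $f$ that tends to zero and does not depend on $d$.

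## 3 Flux and the Exchange Symmetry

Let $Y^j=X^j_{1-M_j}$ be the symbol that the midpoint hides, and let $\sigma_j=1-2M_j$. The definition of the flux can be rewritten as

$$
F_i^\ast(\mathbf Z,v)=2\,\mathbb E\big[\sigma_i\mathbf 1\{Y^i=v\}\mid\mathbf Z\big],\qquad v\neq Z^i. \tag{1}
$$

The flux is thus a posterior magnetization of the mask. For $\mathcal V=\{\pm1\}$, equation (1) gives

$$
D_i^\ast=\mathbb E\Big[\mathbb E[X_1^i-X_0^i\mid\mathbf Z]^2\Big]. \tag{2}
$$

The *global exchange* swaps the endpoints and complements the mask. It preserves $\mathbf Z$ and $\mathbf Y$ and reverses every $\sigma_j$. Our upper bounds come from exchanging only part of the configuration. Our lower bounds come from decoding the mask.

**Lemma 3.1 (Exchange Bound).** *Let $\omega$ be a random element of a finite set, and suppose that it determines $\mathbf Z$, $Y^i$ and $\sigma_i$. Let $\iota$ be an involution of that set which preserves $\mathbf Z$ and $Y^i$ and reverses $\sigma_i$. Then*

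$$
D_i^\ast\le4\,\mathbb E[w_\iota^2],\qquad w_\iota(\omega)=\frac{\mathbb P(\omega)-\mathbb P(\iota\omega)}{\mathbb P(\omega)+\mathbb P(\iota\omega)}.
$$

**Lemma 3.2 (Decoding Bound).** *Let $T\in\mathbb R$ and $\widehat Y\in\mathcal V$ be functions of $\mathbf Z$, with $T=0$ whenever $\widehat Y=Z^i$. Then*

$$
4\,\mathbb E\big[\sigma_iT\,\mathbf 1\{Y^i=\widehat Y\}\big]^2\le\mathbb E[T^2]\,D_i^\ast .
$$

Applying Lemma 3.1 to the global exchange gives a ceiling for all pairs of distributions:

$$
D_i^\ast\le4\Delta . \tag{3}
$$

In some familiar models, the flux reaches only coordinates whose marginals change.

**Proposition 3.3 (Ferromagnets).** *For $t\in\{0,1\}$, let $P_t(\mathbf x)\propto\exp(\sum_{j<k}J_{jk}x_jx_k+\sum_jh_{t,j}x_j)$ on $\{\pm1\}^I$, where $J\ge0$ and $h_1\ge h_0$. With $g_i=\mathbb E[X_1^i-X_0^i]$, we have $g_i^2\le D_i^\ast\le2g_i$.*

Proofs of these three statements are given in Appendix A.

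## 4 Locality on a Line

**Theorem 4.1 (Exponential Locality).** *Let $I=\{1,\dots,d\}$, let $P_0$ be $m$-dependent with $m\ge1$, and let $P_1$ be a change at an interval $S$. Put $\lambda=4(16|\mathcal V|)^{-m}$. If $i$ is at distance $k\ge1$ from $S$, then*

$$
D_i^\ast\le4\Delta\,(1-\lambda)^{\lfloor(k-1)/(4m)\rfloor}.
$$

*Consequently $D^\ast\le4\Delta\,(|S|+8m/\lambda)$ for every $d$.*

See Appendix B for the proof. It finds a short stretch between $S$ and $i$ where the midpoint gives no information on whether the two samples traded places. One such stretch blocks the flux on a line. In the plane, information can go around it.

## 5 Spontaneous Flux in the Plane

### 5.1 Overlapping Patches

Let $r\ge2$, $N\ge4r$ and $I=(\mathbb Z/N\mathbb Z)^2$, so that $d=N^2$. An image $\xi=(\xi^u)_{u\in I}$ has pixels in a finite set. Its coordinates are the patches

$$
X^i=(\xi^u)_{u\in B_i},\qquad B_i=i+\{0,\dots,r-1\}^2 .
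$$

Let $P_t$ be the law of the patches when the image has law $\mu_t$. If the pixels are independent, then $P_t$ is $(r-1)$-dependent. A *one-pixel change* is an alternative $\mu_1(\xi)=L(\xi^o)\mu_0(\xi)$. It is a change at the single coordinate $o$.

**Theorem 5.1 (Flat Contributions).** *Suppose that under $\mu_0$, each pixel takes any given value with conditional probability at most $\gamma<1$, given all other pixels. There are $C,c>0$, depending only on $\gamma$, such that the following hold with $\varepsilon=Ce^{-cr^2}$.*

1. ***Any alternative.*** *For every $\mu_1$ and all $i,j$, we have $|D_i^\ast-D_j^\ast|\le\varepsilon$.*
2. ***One-pixel change.*** *For every $i$, we have $(4-\varepsilon)\Delta\le D_i^\ast\le4\Delta$.*
3. ***Global shift.*** *If $\mu_t=\pi_t^{\otimes I}$ and $\tau=\operatorname{TV}(\pi_0,\pi_1)$, then for every $i$,*
$$
D_i^\ast\ge4-\varepsilon-16\exp\!\big(-\tau^2d/(4r^2)\big).
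$$

See Appendix C for the proof. Part 2 shows that the ceiling (3) is nearly attained at all coordinates at once. For independent pixels, all but $r^2$ of those coordinates are independent of the changed pixel and keep their joint law. By Part 3, a shift with $\tau\gg r/\sqrt d$ already brings $D^\ast/d$ close to its maximum of $4$. Beyond that point, the discrepancy says almost nothing about the severity of the shift.

### 5.2 The Percolation Threshold

Now let $\mu_0=\pi_0^{\otimes I}$. Two independent pixels differ with probability

$$
\delta=1-\sum_a\pi_0(a)^2 .
$$

Let $p_c(r)$ be the critical probability of site percolation on $\mathbb Z^2$ when points at distance less than $r$ are adjacent. It is of order $r^{-2}$. We consider a fixed one-pixel change at the origin $o$, or a fixed global shift $\mu_1=\pi_1^{\otimes I}$ of size $\tau=\operatorname{TV}(\pi_0,\pi_1)$.

**Theorem 5.2 (Phase Transition).** *There is an absolute constant $C_0$ for which the following hold, with $C,c>0$ depending only on $\delta$ and $r$.*

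1. ***Local phase.*** *Suppose $\delta<p_c(r)$. For all $N$ and $i$, a one-pixel change gives $D_i^\ast\le C\Delta e^{-c\operatorname{dist}(i,o)}$, and a global shift gives $D_i^\ast\le C\tau$.*
2. ***Nonlocal phase.*** *Suppose $\delta>(1+C_02^{-r^2})\,p_c(r)$. For every fixed $i\in\mathbb Z^2$, a one-pixel change gives $\liminf_{N\to\infty}D_i^\ast\ge c\Delta$. Every global shift with $0<\tau\le c$ gives $\liminf_{N\to\infty}D_i^\ast\ge c$.*

See Appendix D for the proof. For a global shift, translation invariance gives $D_i^\ast=D^\ast/d$. In the nonlocal phase, therefore,

$$
\liminf_{\tau\downarrow0}\ \liminf_{N\to\infty}\ D^\ast/d>0,
$$

although $D^\ast=0$ at $\tau=0$. We call this *spontaneous flux*, by analogy with spontaneous magnetization. The data themselves undergo no transition, since they are $(r-1)$-dependent for every $\delta$.

### 5.3 Nearly White Binary Noise

Patches have a large alphabet and satisfy exact consistency constraints. The failure of locality needs neither property.

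**Theorem 5.3 (Binary Fields).** *For every $\rho\in(0,1)$ there is an integer $R$ with the following property. On every square box whose side is a multiple of $R$, there is a $2R$-dependent distribution $P_0$ on $\{\pm1\}^I$ with*

$$
\mathbb E_{P_0}X^j=0,\qquad\big|\mathbb E_{P_0}[X^j\mid (X^k)_{k\ne j}]\big|\le\rho\qquad\text{for all }j,
$$

*such that every change $P_1(\mathbf x)=(1+\theta x_o)P_0(\mathbf x)$, with $o\in I$ and $0<\theta\le1$, satisfies*

$$
\frac{\theta^2\rho^4}{16}\le D_i^\ast\le2\theta^2\qquad\text{for all }i\in I .
$$

See Appendix E for the proof. This example can be placed in one layer of a higher-dimensional box, with independent bits elsewhere. By Proposition 4.2 of Wang et al. (2026c), its contributions are unchanged. Together with Theorem 4.1, this gives the following.

**Corollary 5.4 (Dimension Dichotomy).** *On boxes in $\mathbb Z^n$, the decomposition is local for the family of $m$-dependent references, for every $m$ and $\mathcal V$, if and only if $n=1$.*

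## 6 Related Work

**Locating distribution shifts.** Kulinski et al. (2020) locate shifted features through conditional distribution tests. For Zero Flux, the only earlier locality guarantee we know is Proposition 4.2 of Wang et al. (2026c). Theorem 4.1 gives a guarantee without its factorization assumption. Theorems 5.1–5.3 show that finite-range dependence cannot replace that assumption in the plane.

**Order created by conditioning.** The closest earlier phenomenon is due to Rebeschini and van Handel (2015). They show that noisy observations of products of neighboring independent spins can create long-range posterior dependence, and that monotonicity can rule this out. Related results appear in Horiguchi and Morita (1982) and Abbe et al. (2018). The synchronization step in Appendix E is a Peierls argument of this known type. In our setting the observation is fixed by the bridge, and the broken symmetry is the exchange of the two samples. Zhang et al. (2026) study a different link between symmetry breaking and nonlocality, along the denoising trajectory of a diffusion model.

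**Techniques.** Exchanging two samples on a disagreement cluster is an idea of van den Berg (1993). Proposition 3.3 uses the classical duplicated variables for ferromagnets (Lebowitz, 1974). Lemma D.1 follows the strategy of Liggett et al. (1997), with an estimate specific to the mask.

## 7 Conclusions

Under finite-range dependence, the Zero Flux contributions locate a change in a sequence but can be nearly constant across an image. The criterion still detects the change, and only its interpretation is affected.

These results concern exact posteriors. A predictor that sees only a window targets the flux between the two marginals on that window, which vanishes when those marginals agree. A more accurate predictor can therefore localize less well. We have not optimized constants or studied whether trained networks find the long-range decoder. The narrow interval between the two phases of Theorem 5.2 remains open.

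## References

- Abbe, E., Massoulié, L., Montanari, A., Sly, A., and Srivastava, N. (2018). Group synchronization on grids. *Math. Stat. Learn.*, 1.
- Antunović, T. and Veselić, I. (2008). Sharpness of the phase transition and exponential decay of the subcritical cluster size for percolation on quasi-transitive graphs. *J. Stat. Phys.*, 130.
- van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, 152.
- Burton, R. M. and Keane, M. (1989). Density and uniqueness in percolation. *Comm. Math. Phys.*, 121.
- Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56.
- Horiguchi, T. and Morita, T. (1982). Existence of the ferromagnetic phase in a random-bond Ising model on the square lattice. *J. Phys. A*, 15.
- Kelly, D. G. and Sherman, S. (1968). General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.*, 9.
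- Kulinski, S., Bagchi, S., and Inouye, D. I. (2020). Feature shift detection: Localizing which features have shifted via conditional distribution tests. *NeurIPS*.
- Lebowitz, J. L. (1974). GHS and other inequalities. *Comm. Math. Phys.*, 35.
- Liggett, T. M., Schonmann, R. H., and Stacey, A. M. (1997). Domination by product measures. *Ann. Probab.*, 25.
- Menshikov, M. V. (1986). Coincidence of critical points in percolation problems. *Soviet Math. Dokl.*, 33.
- Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.*, 20.
- Shlenskii, D., Gushchin, N., Novitskiy, L., Dylov, D. V., and Korotin, A. (2026). Midpoint generative models. arXiv:2605.29920.
- Wang, Y., Wang, L., Liu, S., and Suzuki, T. (2026a). Zero-flow encoders. arXiv:2602.00797.
- Wang, Y., Wang, L., Liu, S., and Suzuki, T. (2026b). Zero-flow two-sample tests. arXiv:2607.21542.
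- Wang, L., Wang, Y., Liu, S., and Suzuki, T. (2026c). Zero Flux: Flow-based comparison of high-dimensional discrete distributions. arXiv:2610.01472.
- Zhang, Y. F., Hu, F., Liu, G., Okyay, M., and Gao, X. (2026). Concurrence of symmetry breaking and nonlocality phase transitions in diffusion models. arXiv:2605.04830.

## Appendix A. Proofs for the Exchange Symmetry

Throughout the appendices, $\mathbb P^\circ$ denotes the law under which both endpoints are drawn from $P_0$. Let $(e_v)$ be the standard basis of $\mathbb R^{\mathcal V}$. By (1), $D_i^\ast=\mathbb E\|\mathbf F_i\|_2^2$, where

$$
\mathbf F_i=2\,\mathbb E\big[\sigma_i\mathbf 1\{Y^i\ne Z^i\}\,e_{Y^i}\mid\mathbf Z\big]. \tag{4}
$$

**Proof of Lemma 3.1.** The orbit $\{\omega,\iota\omega\}$ determines $\mathbf Z$ and $Y^i$. Given the orbit, the mean of $\sigma_i$ is $\sigma_i(\omega)w_\iota(\omega)$. Condition on the orbit inside (4) and apply Jensen's inequality. ∎

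**Proof of Lemma 3.2.** By (1),

$$
\mathbb E\langle Te_{\widehat Y},\mathbf F_i\rangle=2\,\mathbb E[\sigma_iT\mathbf 1\{Y^i=\widehat Y\}].
$$

The claim follows from the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 3.3.** Put $\mathbf a=(\mathbf X_0+\mathbf X_1)/2$ and $\mathbf s=(\mathbf X_1-\mathbf X_0)/2$. Given $\mathbf a$, the vector $\mathbf s$ vanishes outside $\{j:a_j=0\}$. On that set it is an Ising model with couplings $2J\ge0$ and fields $h_1-h_0\ge0$. Such a model has nonnegative magnetizations by the first Griffiths inequality (Kelly and Sherman, 1968).

The law of $\mathbf Z$ given the endpoints depends only on $\mathbf a$. Hence $\mathbb E[X_1^i-X_0^i\mid\mathbf Z]$ lies in $[0,2]$. Its mean is $g_i$, so (2) gives both bounds. ∎

## Appendix B. Proof of Theorem 4.1

We may assume that $S$ lies to the left of $i$. Note that $d\mathbb P=L(\mathbf X_{1,S})\,d\mathbb P^\circ$.

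**Step 1: mask patterns that create independence.** Choose $n=\lfloor(k-1)/(4m)\rfloor$ disjoint segments of length $4m$ strictly between $S$ and $i$. Divide each into four quarters of length $m$, and call the middle two its *core*. A segment is *marked* if the mask is constant on each quarter, with successive values

$$
(a,\ 1-a,\ 1-a',\ a')\qquad\text{for some }a,a'\in\{0,1\}.
$$

Segments are marked independently, each with probability $4\cdot16^{-m}$.

Fix the mask. The data $(\mathbf Z,\mathbf Y_S,Y^i)$ involve $\mathbf X_t$ only on $U_t=S\cup\{i\}\cup\{j:M_j=t\}$. In a marked segment, each $U_t$ misses one of the first two quarters and one of the last two. Points of $U_t$ on opposite sides of either end of the core are therefore more than $m$ apart.

It follows that, under $\mathbb P^\circ(\cdot\mid\mathbf M)$, the data on the marked cores and on the intervals left after removing those cores are mutually independent.

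Let $\nu_=$ be the $P_0$-marginal of a core, and let $\nu_{\ne}$ be the product of the marginals of its two quarters. In a marked segment, $\mathbf Z_{\rm core}$ has law $\nu=\nu_=$ if $a=a'$, and law $\nu=\nu_{\ne}$ otherwise.

**Step 2: barriers.** Using fresh randomness, declare each marked segment a *barrier* with probability $\min(\nu_=,\nu_{\ne})(\mathbf Z_{\rm core})/\nu(\mathbf Z_{\rm core})$.

If $\nu'$ is the marginal of the first quarter of the core, then $\min(\nu_=,\nu_{\ne})(x,y)\ge\nu_=(x,y)\nu'(x)$. Hence

$$
\sum_{x,y}\min(\nu_=,\nu_{\ne})(x,y)\ge\sum_x\nu'(x)^2\ge|\mathcal V|^{-m}.
$$

Let $H$ be the event that there is no barrier. By Step 1, $\mathbb P^\circ(H)\le(1-\lambda)^n$, and $H$ is independent of $(\mathbf X_{0,S},\mathbf X_{1,S})$ under $\mathbb P^\circ$. Both facts persist under $\mathbb P$, because its density depends only on $\mathbf X_{1,S}$.

**Step 3: the involution.** Let $\omega$ consist of $\mathbf M$, $\mathbf Z$, $\mathbf Y_S$, $Y^i$ and the set of barriers. We define $\iota$ by changing only $\mathbf M$. On $H$, complement the whole mask. This is the global exchange, so $w_\iota=w$ there.

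Off $H$, complement the mask to the right of the center of the leftmost barrier. This replaces $a'$ by $1-a'$ in that segment and preserves the set of marked segments, so $\iota$ is an involution. By Step 1, $\mathbb P^\circ(\omega\mid\mathbf M)$ is a product of three factors:

- The factor to the left of the core is unchanged.
- The factor for the core is $\min(\nu_=,\nu_{\ne})(\mathbf Z_{\rm core})$ for both values of $a'$.
- The factor to the right is unchanged, because the endpoints are exchangeable under $\mathbb P^\circ$.

The mask is uniform and $\mathbf X_{1,S}$ is unchanged, so $w_\iota=0$ off $H$. Lemma 3.1 now gives

$$
D_i^\ast\le4\,\mathbb E[w^2\mathbf 1_H]\le4\Delta(1-\lambda)^n .
$$

Summing over both sides of $S$, and using (3) inside $S$, gives the bound on $D^\ast$. ∎

## Appendix C. Proof of Theorem 5.1

We begin with a standard contour count. A *cut* between two distinct vertices is an inclusion-minimal set of edges whose removal disconnects them.

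**Lemma C.1 (Counting Cuts).** *In the $K\times K$ nearest-neighbor grid, there are at most $12^k$ cuts with $k$ edges between two given vertices.*

*Proof.* The edges dual to a cut form a simple cycle in the planar dual. From a given edge, follow this cycle until it closes or reaches the outer face. In the latter case, continue in the other direction. This shows that at most $k3^{k-1}$ cuts of size $k$ contain a given edge.

It remains to find a set of at most $4k$ edges that meets every such cut. If $k\ge K$, take a shortest path between the two vertices.

If $k<K$, some row and some column contain no cut edge. Every such row meets every such column, so they all lie on one side of the cut. The other side contains one of the two vertices and meets at most $k$ columns. The row through that vertex therefore has a cut edge within $k$ steps of it. Finally, $4k^23^{k-1}\le12^k$. ∎

**Step 1: what the midpoint reveals.** Let $\xi_0,\xi_1$ be the two images, and put $W_u=\{j:u\in B_j\}$. A pixel $u$ *disagrees* if $\xi_0^u\ne\xi_1^u$. It is *mixed* if the mask is not constant on $W_u$, and *split* if it both disagrees and is mixed.

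A pixel $u$ is split exactly when the patches $Z^j$, $j\in W_u$, show two different values at $u$. In that case two of these patches show the same value exactly when their mask bits agree.

Write $i\sim j$ if $i=j$, or if $i$ and $j$ are joined by a sequence of patches in which consecutive patches share a split pixel. The event $\{i\sim j\}$ is determined by $\mathbf Z$, and on this event so is $\sigma_i\sigma_j$.

Let $\mathcal C_i$ be the set of split pixels that lie in some $B_j$ with $j\sim i$. For every antisymmetric function $\phi$ of two pixel values,

$$
\sigma_i\,\phi(\xi_0^u,\xi_1^u)\,\mathbf 1\{u\in\mathcal C_i\}\quad\text{is a function of }\mathbf Z. \tag{5}
$$

Indeed, for a split pixel $u\in B_j$, the number $\sigma_j\phi(\xi_0^u,\xi_1^u)$ is $\phi$ evaluated at the value shown by $Z^j$ and the other visible value.

Let $\widehat Y^i$ be $Z^i$ with each split pixel replaced by its other value. Then $\widehat Y^i=Z^i$ exactly when $\mathcal C_i$ is empty. Let $G_i$ be the event that every pixel of $B_i$ is mixed and at least one disagrees. On $G_i$ we have $Y^i=\widehat Y^i\ne Z^i$.

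**Step 2: connection probabilities.** Put

$$
b=\lfloor r/2\rfloor,\qquad\beta=\gamma^{b^2}+2^{1-b^2},\qquad\eta=96\beta^{1/4}+r^22^{1-r^2}+\gamma^{r^2}.
$$

We claim that for all $i,j$,

$$
\mathbb P(G_i^c)\le\eta,\qquad\mathbb P(i\not\sim j)\le\eta . \tag{6}
$$

By conditioning on $\xi_1$ and using the chain rule, any $n$ specified pixels all agree with probability at most $\gamma^n$. A union bound then gives the first inequality.

For the second, let $K=\lfloor N/b\rfloor$. Choose the origin so that $B_i$ and $B_j$ lie in $[0,Kb)^2$, which is possible because $N\ge4r$. Tile this square by the blocks $bx+[0,b)^2$. Each of $B_i,B_j$ contains a whole block.

Call block $x$ *good* if it contains a disagreeing pixel and the mask is not constant on $bx-[0,b)^2$. Every patch indexed by the latter set contains the block, so a good block contains a split pixel. These index sets are disjoint. Hence any $n$ specified blocks are all bad with probability at most $\beta^n$.

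Adjacent blocks lie in a common patch. So $i\sim j$ whenever a path of good blocks joins a chosen block of $B_i$ to a chosen block of $B_j$. If the two blocks coincide, this fails with probability at most $\beta$.

Otherwise, failure produces a cut in which every edge has a bad endpoint. If the cut has $k$ edges, at least $k/4$ of its at most $2k$ endpoints are bad. By Lemma C.1,

$$
\mathbb P(i\not\sim j)\le\min\Big\{1,\ \sum_{k\ge1}12^k4^k\beta^{k/4}\Big\}\le96\beta^{1/4}.
$$

This proves (6). The bound $\gamma^n$, and hence (6), also holds conditionally on any two distinct values of $\xi_0^o$ and $\xi_1^o$.

**Step 3: any alternative.** Let $T_i=\mathbb E[\sigma_i\mid\mathbf Z]$. By (4),

$$
\|\mathbf F_i-2T_ie_{\widehat Y^i}\|_2\le4\,\mathbb P(G_i^c\mid\mathbf Z).
$$

Both vectors have norm at most $2$, so $|D_i^\ast-4\mathbb ET_i^2|\le16\eta$. On $\{i\sim j\}$ we have $T_i^2=T_j^2$. Therefore $|D_i^\ast-D_j^\ast|\le36\eta$.

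**Step 4: a one-pixel change.** We may assume $\Delta>0$. Here $w$ is an antisymmetric function of $(\xi_0^o,\xi_1^o)$. By (5), $T=\sigma_iw\mathbf 1\{o\in\mathcal C_i\}$ is a function of $\mathbf Z$, and $\mathbb ET^2\le\Delta$.

The event $A=\{o\in\mathcal C_i,\ Y^i=\widehat Y^i\}$ is invariant under the global exchange. Given an orbit of that exchange, the mean of $w$ is $w^2$. Lemma 3.2 therefore gives

$$
D_i^\ast\ge4\,\mathbb E[w^2\mathbf 1_A]^2/\Delta . \tag{7}
$$

We have $w=0$ unless $o$ disagrees. When it does, $G_i\cap G_o\cap\{i\sim o\}$ implies $A$. The conditional form of (6) gives $\mathbb E[w^2\mathbf 1_A]\ge(1-3\eta)\Delta$. Hence $D_i^\ast\ge(4-24\eta)\Delta$. The upper bound is (3).

**Step 5: a global shift.** Let $\phi(a,a')=\operatorname{sign}\big(\pi_0(a)\pi_1(a')-\pi_0(a')\pi_1(a)\big)$. Then

$$
\mathbb E\phi(\xi_0^u,\xi_1^u)=\operatorname{TV}(\pi_0\otimes\pi_1,\pi_1\otimes\pi_0)\ge\tau .
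$$

Put $\Sigma=\sum_{u\in\mathcal C_i}\phi(\xi_0^u,\xi_1^u)$. The mask and the set of disagreeing pixels determine $\mathcal C_i$. Given them, the summands are independent, lie in $[-1,1]$, and have mean at least $\tau$. Hoeffding's inequality gives

$$
\mathbb P(\Sigma\le0,\ |\mathcal C_i|\ge n)\le e^{-n\tau^2/2}. \tag{8}
$$

By (6) and Markov's inequality, with probability at least $1-2\eta$ there are at least $d/2$ indices $j\sim i$. Each of their patches then meets $\mathcal C_i$, so $|\mathcal C_i|\ge d/(2r^2)$.

Take $T=\sigma_i\operatorname{sign}\Sigma$, which is a function of $\mathbf Z$ by (5). The variable $\sigma_iT\mathbf 1\{Y^i=\widehat Y^i\}$ equals $1$ outside an event of probability at most $x=3\eta+e^{-\tau^2d/(4r^2)}$. Lemma 3.2 gives $D_i^\ast\ge4-16x$.

All three parts follow, since $48\eta\le Ce^{-cr^2}$. ∎

## Appendix D. Proof of Theorem 5.2

We use three facts about independent site percolation of density $p$ on the graph of Section 5.2.

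- If $p<p_c(r)$, the probability that the origin is connected to distance $k$ decays exponentially in $k$ (Menshikov, 1986; Antunović and Veselić, 2008).
- If $p>p_c(r)$, the infinite cluster is almost surely unique (Burton and Keane, 1989).
- Increasing events are positively correlated (Harris, 1960).

Under a global shift, pixels disagree independently with a probability $\delta_1$ satisfying $|\delta_1-\delta|\le\tau$.

### D.1 Local Phase

The pixels of a patch are pairwise adjacent, so each patch meets at most one cluster of disagreeing pixels. Let $\mathcal K_i$ be the cluster that meets $B_i$, possibly empty.

Define $\iota$ by exchanging $\xi_0$ and $\xi_1$ on $\mathcal K_i$, and complementing $M_j$ whenever $j=i$ or $B_j$ meets $\mathcal K_i$. For each such $j$, this exchanges $X_0^j$ and $X_1^j$. Thus $\iota$ satisfies the hypotheses of Lemma 3.1.

For densities at most $(\delta+p_c(r))/2$, exponential decay gives

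$$
\mathbb P(u\in\mathcal K_i\mid u\text{ disagrees})\le Ce^{-c\operatorname{dist}(u,i)}. \tag{9}
$$

The bound is uniform in $N$. Indeed, when the distance exceeds $4r$, a connecting path stopped at half that distance lies in a box that embeds in $\mathbb Z^2$.

For a one-pixel change, $w_\iota=w\mathbf 1\{o\in\mathcal K_i\}$. The other pixels are independent of $(\xi_0^o,\xi_1^o)$, so Lemma 3.1 and (9) give the claim.

For a global shift, we may assume $0<\tau\le(p_c(r)-\delta)/2$, because $D_i^\ast\le4$. Let $\nu$ be the law of $(\xi_0^u,\xi_1^u)$ given disagreement, and let $\bar\nu$ be its reversal. Then $\operatorname{TV}(\nu,\bar\nu)\le2\tau/\delta_1$. Given the set of disagreeing pixels, the mean of $|w_\iota|$ is

$$
\operatorname{TV}\big(\nu^{\otimes|\mathcal K_i|},\bar\nu^{\otimes|\mathcal K_i|}\big)\le2\tau|\mathcal K_i|/\delta_1 .
$$

Summing (9) over $u$ gives $\mathbb E|\mathcal K_i|\le C'\delta_1$. Since $w_\iota^2\le|w_\iota|$, Lemma 3.1 gives $D_i^\ast\le8C'\tau$. ∎

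### D.2 Nonlocal Phase

We must show that requiring pixels to be mixed barely moves the percolation threshold.

**Lemma D.1 (Domination).** *Let $r\ge4$ and $0<s<1$. Let $(\chi_u)$ be independent Bernoulli$(s)$ variables, independent of the mask. Suppose that*

$$
\kappa=2^{13-r^2}(1-s)^{-4r^2}<1 .
$$

*Then the field $\chi'_u=\chi_u\mathbf 1\{u\text{ is mixed}\}$ stochastically dominates independent percolation of density $s(1-\kappa)$.*

*Proof.* Condition on $(\chi'_v)_{v\ne u}$ and on the mask outside $W_u$. The posterior weight of a mask on $W_u$ is proportional to a product of likelihood factors. There is one factor for each of the fewer than $4r^2$ pixels $v\neq u$ with $W_v\cap W_u\ne\emptyset$.

Normalize each factor to equal $1$ when $v$ is mixed. It then equals $0$ or $(1-s)^{-1}$ when $v$ is not mixed. So each of the two constant masks on $W_u$ has weight at most $(1-s)^{-4r^2}$.

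Now prescribe twelve bits. Give each corner of $W_u$ the bit opposite to that of its outer diagonal neighbor. Give the two nearest neighbors of that corner inside $W_u$ the bit opposite to that of the corner.

Every square $W_v$ that meets $W_u$ contains a corner of $W_u$ and one of these three neighbors of it. The prescription therefore makes every such $v$ mixed, and at least $2^{r^2-12}$ masks have weight $1$.

Thus $u$ is mixed with conditional probability at least $1-\kappa$. The variable $\chi_u$ is independent of the mask and of $(\chi'_v)_{v\ne u}$, so

$$
\mathbb P\big(\chi'_u=1\mid(\chi'_v)_{v\ne u}\big)\ge s(1-\kappa).
$$

Revealing the sites one at a time gives the coupling. ∎

We have $p_c(r)\le C_1/r^2$. Indeed, at that density the blocks of side $\lfloor r/2\rfloor$ that contain an open pixel percolate, provided $C_1$ is large. Hence there are absolute constants $r_0\ge4$ and $C_2$ such that

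$$
\kappa\le C_22^{-r^2}\le\tfrac14\qquad\text{whenever } r\ge r_0\text{ and } s\le2p_c(r).
$$

For $r\ge r_0$, put

$$
s=(1+2C_22^{-r^2})\,p_c(r),\qquad p=s\,(1-C_22^{-r^2})>p_c(r).
$$

Choose $C_0\ge2C_2$ so large that the hypothesis of Part 2 cannot hold for $r<r_0$. Then $\delta>s$, and also $\delta_1>s$ when $\tau$ is small.

The set of disagreeing pixels therefore contains an independent Bernoulli$(s)$ set. For a one-pixel change, this holds conditionally on any two distinct values at $o$. By Lemma D.1, the split pixels dominate percolation of density $p$. Let $\vartheta>0$ be the probability that the origin lies in the infinite cluster at that density.

**One-pixel change.** On $\mathbb Z^2$, the event that $B_i$ is entirely open and is connected to $o$ has probability at least $\vartheta^2p^{r^2}$. This follows from uniqueness and positive correlation. The event is increasing and is witnessed by finitely many sites, so the same lower bound holds in the limit inferior over tori.

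For the split pixels, this event implies the event $A$ in (7). Hence

$$
\liminf_{N\to\infty}D_i^\ast\ge4\big(\vartheta^2p^{r^2}\big)^2\Delta .
$$

**Global shift.** Take $T=\sigma_i\mathbf 1\{|\mathcal C_i|\ge n\}\operatorname{sign}\Sigma$. By (8),

$$
\mathbb E[\sigma_iT\mathbf 1\{Y^i=\widehat Y^i\}]\ge\mathbb P\big(B_i\text{ is entirely split},\ |\mathcal C_i|\ge n\big)-2e^{-n\tau^2/2}.
$$

For each $n$, the probability on the right has limit inferior at least $\vartheta p^{r^2}$. Let $N\to\infty$ and then $n\to\infty$. Lemma 3.2 gives $\liminf_ND_i^\ast\ge4(\vartheta p^{r^2})^2$. ∎

## Appendix E. Proof of Theorem 5.3

**Step 1: the field.** Fix an even integer $Q$ so large that

$$
\frac2Q+\sum_{k\ge1}\big(96\,Q^{-1/8}\big)^k\le\frac1{16}. \tag{10}
$$

Divide the box into a grid of $R\times R$ cells. Give the sides of the cells independent uniform labels in $\{1,\dots,Q\}$, with adjacent cells sharing the label of their common side. Let $a_x\in\{1,\dots,Q\}^4$ list the four labels of cell $x$.

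Let $\Phi$ be the set of mean-zero functions $\{1,\dots,Q\}^4\to\{\pm1\}$. Assign a function $\phi_j\in\Phi$ to each coordinate $j$, so that every element of $\Phi$ is used at least $\lfloor R^2/|\Phi|\rfloor$ times in each cell. For $j$ in cell $x$, set

$$
X^j=\phi_j(a_x)\,\zeta_j ,
$$

where the $\zeta_j$ are independent signs of mean $\rho$, independent of the labels.

This field is $2R$-dependent and has mean-zero coordinates. Given the labels and all other coordinates, $X^j$ has mean $\pm\rho$. Averaging over the labels gives the required conditional bound.

For the change $1+\theta x_o$ we have $w=\theta(X_1^o-X_0^o)/2$ and $\Delta=\theta^2/2$. So (3) gives the upper bound. Equation (2) gives $D_o^\ast\ge\theta^2$. It remains to treat $i\ne o$, and we work under $\mathbb P^\circ$ in Steps 2 and 3.

**Step 2: decoding each cell.** Given the labels of both endpoints, the variables $Z^j$ are independent. In cell $x$ their means are $\rho\,[\phi_j(a_{0,x})+\phi_j(a_{1,x})]/2$.

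The set $\Phi$ and the constants span all functions on $\{1,\dots,Q\}^4$. These means therefore determine the unordered pair $\{a_{0,x},a_{1,x}\}$. By Hoeffding's inequality, we can choose $R=R(\rho)$ so that empirical averages in the cell recover this pair with conditional error probability at most $1/Q$. We omit the coordinates $o$ and $i$ from these averages.

List the decoded pair as $(\hat a_x,\hat a'_x)$ in a fixed order. Put $s_x=1$ if it equals $(a_{0,x},a_{1,x})$, and $s_x=-1$ otherwise.

**Step 3: synchronizing the cells.** For adjacent cells $x,y$, put $g_{xy}=1$ if $\hat a_x$ and $\hat a_y$ agree on their common side, and $g_{xy}=-1$ otherwise. Call the edge $xy$ *wrong* if $g_{xy}\ne s_xs_y$.

A wrong edge has one of three causes: a decoding error at $x$, a decoding error at $y$, or equal labels on the common side in the two endpoints. Any $n$ distinct causes occur together with probability at most $Q^{-n}$, and each cause affects at most four edges. So at least half of $k$ given edges are wrong with probability at most $8^kQ^{-k/8}$.

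Let $\hat s$ minimize the number of edges with $g_{xy}\ne\hat s_x\hat s_y$, with ties broken by a fixed rule. Let $x$ and $x'$ now denote the cells of $o$ and $i$, and suppose that $\hat s_x\hat s_{x'}\ne s_xs_{x'}$. Then the edges across which $\hat ss$ changes sign contain a cut between $x$ and $x'$.

On this cut, $\hat s$ violates exactly the edges that are not wrong. After we flip $\hat s$ on one side of the cut, it violates exactly the wrong ones, and no other edge changes status. By minimality, at least half the edges of the cut are wrong.

By Lemma C.1 and (10), with probability at least $15/16$ both cells are decoded correctly and $\hat s_x\hat s_{x'}=s_xs_{x'}$.

**Step 4: the lower bound.** Define

$$
U=\tfrac14\big[\phi_o(a_{1,x})-\phi_o(a_{0,x})\big]\big[\phi_i(a_{1,x'})-\phi_i(a_{0,x'})\big],
$$

$$
\psi=\tfrac14\,\hat s_x\hat s_{x'}\big[\phi_o(\hat a'_x)-\phi_o(\hat a_x)\big]\big[\phi_i(\hat a'_{x'})-\phi_i(\hat a_{x'})\big].
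$$

Both take values in $\{0,\pm1\}$, and $\psi$ is a function of $(Z^j)_{j\ne o,i}$. Step 3 gives $\mathbb P^\circ(\psi\ne U)\le1/16$. Independence of the endpoints gives

$$
\mathbb E^\circ U^2=\tfrac14\Big(1+\mathbb E\big[\phi_o(a_x)\phi_i(a_{x'})\big]^2\Big)\ge\tfrac14 .
$$

Hence $\mathbb E^\circ[\psi U]\ge1/8$. Using the global exchange, and then averaging over the noise at $o$ and $i$, we obtain

$$
\begin{aligned}
\mathbb E\big[\psi\,(X_1^i-X_0^i)\big]
&=\mathbb E^\circ\big[(1+\theta X_1^o)\,\psi\,(X_1^i-X_0^i)\big]\\
&=\frac\theta2\,\mathbb E^\circ\big[\psi\,(X_1^o-X_0^o)(X_1^i-X_0^i)\big]\\
&=2\theta\rho^2\,\mathbb E^\circ[\psi U]\ \ge\ \frac{\theta\rho^2}4 .
\end{aligned}
$$

Since $|\psi|\le1$, equation (2) and the Cauchy–Schwarz inequality give $D_i^\ast\ge\theta^2\rho^4/16$. ∎
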